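# Subset Selection in Linear Regression using Invariant Criteria: Limits of Consistency

Claude

*Autonomous unpublished manuscript*

Running headline: Invariant Criteria: Limits of Consistency

## Abstract

Sequentially normalized least squares, like most subset selection criteria, scores a model from its own columns and the responses, and the score does not change when a multiple of one column is added to another. This article shows that these two properties limit the consistency of every criterion that has them, even for normal errors of known variance. We consider bounded designs with convergent empirical moments whose smallest Gram eigenvalue $\lambda_n$ diverges. Two lower bounds are proved. (i) If such a criterion is consistent on all these designs with two covariates, then on one with three covariates it almost surely errs infinitely often. (ii) Suppose that the noise variance $\sigma_*^2$ may vary and that consistency is required whenever $\lambda_n/\sigma_*^2\to\infty$. This is attainable on the designs with $\lambda_n$ of order $n$, but not on all those with $\lambda_n\ge n/h(n)$, however slowly $h$ diverges. Both obstructions disappear if invariance is required only under changes of units.

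**Keywords:** asymptotics, consistency, Fisher information, invariance, linear regression, lower bound, subset selection.

## 1 Introduction

Let $z_1,z_2,\ldots\in\mathbb R^q$ be fixed row vectors, and let $Z_n$ be the matrix formed by the first $n$ of them. We observe

$$y=Z_n\beta_*+\sigma_*\varepsilon, \tag{1}$$

where $\beta_*\ne0$, $\sigma_*>0$, and the errors are independent and standard normal. Every non-empty set $\gamma\subseteq\{1,\ldots,q\}$ is a candidate model, with design submatrix $X_n(\gamma)$. The support $\gamma_*$ of $\beta_*$ is the *true* model. Models containing it are *correct*, and the others are *incorrect*. We write $\lambda_n$ for the smallest eigenvalue of $Z_n^{\mathrm T}Z_n$.

Määttä, Schmidt & Roos (2016) proved that the sequentially normalized least squares (SNLS) criterion of Rissanen *et al.* (2010) is consistent as $n\to\infty$. Their main assumption on the design is

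$$n^{-1}Z_n^{\mathrm T}Z_n\to\Lambda,\qquad\Lambda\text{ positive definite}. \tag{2}$$

They also showed that the score is invariant under positive definite transformations of a model's columns, and they studied consistency as $\sigma_*\to0$. They interpreted both kinds of consistency as one guarantee: the true model is found once the Fisher information is large.

Assumption (2) asks for much more than large information. Least squares estimation is consistent as soon as $\lambda_n\to\infty$ (Drygas, 1976). It is therefore natural to ask whether some modification of SNLS, or any other criterion with its invariance, is consistent under this condition.

Existing consistency theorems for penalized criteria tie the penalty to the growth of the design (Nishii, 1984; Pötscher, 1989). The Bayesian information criterion (BIC) can fail when information accumulates slowly (Findley, 1991), and Wei (1992) proposed the Fisher information criterion, whose penalty adapts to the design. To our knowledge, the negative results on this question concern particular criteria or penalties. The general impossibility theorem of Yang (2005) concerns a different conflict, between consistency and minimax risk. Our bounds apply to arbitrary measurable scores, which may depend on the order of the observations and need not be built from a likelihood.

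We obtain three results: (i) an invariant criterion that is consistent on all admissible designs with two covariates fails almost surely, along a subsequence, on an admissible design with three (Sections 3 and 4); (ii) if consistency is required whenever $\lambda_n/\sigma_*^2\to\infty$, the linear growth of $\lambda_n$ in (2) cannot be relaxed by any diverging factor (Section 5); (iii) elementary constructions show that the number three, the linear rate and the invariance hypothesis all matter (Section 2.2). Here *admissible* means that the design assumptions of Määttä *et al.* hold, with positive definiteness weakened to $\lambda_n\to\infty$.

## 2 Invariant Criteria

A *criterion* is a family of Borel functions $C_n(X,y)\in[-\infty,\infty]$, where $X$ has $n$ rows and any number of columns. It selects the model $\hat\gamma$ that minimizes $C_n(X_n(\gamma),y)$, with ties broken by a fixed ordering of the models. In the lower bounds, $C_n$ may also depend on $\sigma_*$. We call the criterion *invariant* if

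$$C_n((x+bu,\,u),y)=C_n((x,\,u),y)\qquad\text{for all }x,u,y\in\mathbb R^n,\ b\in\mathbb R. \tag{3}$$

Condition (3) follows from invariance under $X\mapsto XA$ for positive definite $A$. Indeed, the matrix implementing (3), multiplied on the right by $D=\operatorname{diag}(2,1)$, has eigenvalues $2$ and $1$. The product therefore has the form $\Psi D\Psi^{-1}=(\Psi\Psi^{\mathrm T})(\Psi^{-\mathrm T}D\Psi^{-1})$. Hence (3) is a composition of three positive definite transformations.

Invariant criteria include SNLS and predictive least squares with any start-up length depending on $n$ and $|\gamma|$. They also include AIC, BIC, leave-one-out cross-validation, $g$-prior mixture codes, and Wei's criterion with known variance. Where a formula is undefined, we assign the score $+\infty$.

### 2.1 Designs and Notions of Consistency

Throughout, any $k$ columns of a design are required to be linearly independent on the first $k$ rows. Thus none of the failures below is caused by a singular start-up matrix. A design is *admissible* if its rows are bounded, the empirical averages of all two-fold and four-fold products of its covariates converge, and $\lambda_n\to\infty$.

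The last condition holds whenever no non-trivial linear combination of the infinite columns is square summable. In that case, for each $K$, the compact sets $\{c:\|c\|=1,\ \|Z_nc\|^2\le K\}$ decrease to the empty set, so one of them is empty.

A criterion is *consistent* on a design if $\operatorname{pr}\{\hat\gamma=\gamma_*\}\to1$ as $n\to\infty$, for all fixed $\beta_*\ne0$ and $\sigma_*$. It is *information consistent* if, for every fixed $\beta_*\neq0$, this probability tends to one along every sequence of pairs $(n,\sigma_*)$ such that

$$n>q,\qquad\rho=\lambda_n/\sigma_*^2\to\infty.$$

On admissible designs, this includes both large-sample and small-noise consistency.

Suppose that a design has two columns $x,x'$ and that the mean of $y$ is $x$. If the criterion is consistent in either sense for both orders of the columns, then in the corresponding limit

$$\operatorname{pr}\{C_n(x,y)<C_n(x',y)\}\to1,\qquad\operatorname{pr}\{C_n(x,y)\le C_n((x,x'),y)\}\to1. \tag{4}$$

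The first inequality is strict because, in one of the two orders, a tie is broken against $x$.

### 2.2 What Can Be Attained

Let $X$ have $k$ columns. Write $X_t$ for its first $t$ rows, $J_t=X_t^{\mathrm T}X_t$, $\hat\beta$ for the least squares estimate, and $\hat\sigma^2=\|y-X\hat\beta\|^2/n$. Define

$$C_n^{(1)}(X,y)=n\log\hat\sigma^2+(k-1)\log(1+\hat\rho(X)),\qquad\hat\rho(X)=\lambda_{\min}(J_k^{-1}J_n)\,\frac{\|X_k\hat\beta\|^2}{\hat\sigma^2}.$$

This score depends on $X$ only through its column space, so it is invariant. Next, let $C_n^{(2)}(X,y)=\log\hat\sigma^2$ if

$$\hat\beta_j^4\ge(J_k^{-1})_{jj}\,(J_n^{-1})_{jj}\,\hat\sigma^2\,\|X_k\hat\beta\|^2\qquad\text{for all }j, \tag{5}$$

and let $C_n^{(2)}(X,y)=\infty$ otherwise. This score does not satisfy (3), but it is unchanged by rescaling the columns. For both criteria, rescaling $y$ leaves the selected model unchanged.

**Proposition 1.**

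*(a) $C^{(1)}$ is information consistent on every design satisfying (2), and on every design with two covariates.*

*(b) $C^{(2)}$ is information consistent on every design.*

*(c) The rule obtained from $C^{(1)}$ by using $\hat\rho(Z_n)$ for all models is information consistent on every design.*

*(d) Given a positive sequence $r(n)\to\infty$, the invariant criterion $n\log\hat\sigma^2+k\log(1+r(n))$ is consistent on every design with $\lambda_n\ge r(n)$ for all large $n$.*

These statements serve only to delimit the lower bounds, and the ideas behind them are familiar. Penalties that grow with the estimated signal-to-noise ratio appear in Hansen & Yu (2001), Schmidt & Makalic (2012) and Gohain & Jansson (2022). Part (b) follows the testing approach of Bauer *et al.* (1988), and part (d) is of the type studied by Pötscher (1989).

*Proof.* Let $\rho\to\infty$, and let $\tilde\sigma^2$ be the residual variance of the full model. Since $n\tilde\sigma^2/\sigma_*^2\sim\chi^2_{n-q}$, the ratio $\tilde\sigma^2/\sigma_*^2$ and its inverse are $O_p(1)$. The variable $n(\hat\sigma^2(\gamma)-\tilde\sigma^2)/\sigma_*^2$ is chi-squared with at most $q$ degrees of freedom. It is central if $\gamma$ is correct, and otherwise its non-centrality is at least $\rho\min_{j\in\gamma_*}\beta_{*j}^2$. As $n\log(1+x/n)$ increases with $n$, we obtain

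$$n\log\frac{\hat\sigma^2(\gamma)}{\tilde\sigma^2}\ \begin{cases}=O_p(1),&\gamma\text{ correct},\\ \ge(q+1)\log\rho-O_p(1),&\gamma\text{ incorrect}.\end{cases} \tag{6}$$

This gives (d).

For a correct model, $\hat\beta$ is unbiased with covariance at most $\rho^{-1}I$. Hence $\|X_k\hat\beta\|$ has a positive limit in probability, and $\hat\rho(X)$ has the exact order $\lambda_{\min}(J_n)/\sigma_*^2$ in probability. In each case of (a) and (c), the penalty of a correct model is therefore $(k-1)\log\rho+O_p(1)$. All penalties are non-negative, so (6) proves both parts.

For (b), let $v_j=\sigma_*^2(J_n^{-1})_{jj}\le1/\rho$. In a correct model, the right side of (5) has exact order $v_j$ in probability. The left side has a positive limit if the coefficient is non-zero, and is $O_p(v_j^2)$ otherwise. With probability tending to one, $\gamma_*$ is thus the only correct model with a finite score. By (6), it also beats every incorrect model. □

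## 3 Large-Sample Behaviour of One-Covariate Scores

In this section and the next, $\sigma_*=1$ and $C$ is an invariant criterion that is consistent on every admissible design with two covariates. After applying the arctangent, we may assume that its scores are finite.

We work with random designs. Partition the rows into consecutive *blocks* $B_1,B_2,\ldots$, with $|B_1|=|B_2|=1$ and $|B_i|=i^4$ for $i\ge3$. For a real sequence $a$, let $\langle a\rangle$ be the column equal to $a_i|B_i|^{-1/2}$ on $B_i$. This map preserves the $\ell^2$ norm, and the entries of $\langle a\rangle$ tend to zero if $a_i=O(i)$.

Collect the block indices into *groups* $G_j=\{2^j,\ldots,2^{j+1}-1\}$, $j\ge0$. Let $n(s)$ be the number of rows belonging to the groups $j<s$.

Let $\xi_i\sim N(0,1)$ and $\zeta_i\sim N(0,4^{-i})$ be independent of each other and of the errors. Almost surely, $\xi_i=O(i)$ and $\zeta\in\ell^2$. With $\mathbf 1$ the constant column, put

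$$x=\mathbf 1+\langle\xi\rangle,\qquad y=x+\varepsilon,\qquad\omega=(\xi,y).$$

Truncating all columns to $n(s)$ rows, define

$$f_s(a)=C_{n(s)}(x+\langle a\rangle,y),\qquad g_s(a)=C_{n(s)}((x,\langle a\rangle),y).$$

These are functions of $\omega$, and they depend on $a$ only through the groups $j<s$. Write $\omega+a=(\xi+a,y)$. Evaluating $f_s(a')$ at $\omega+a$ gives $f_s(a+a')$.

Call $a$ *proper* if $a_1\ne0$, $a_i=O(i)$ and $a\notin\ell^2$. For proper $a$, the designs $(x,x+\langle a\rangle)$ and $(x,\langle a\rangle)$ are almost surely admissible. Their rows converge, and their start-up determinants are almost surely non-zero. Moreover, the entries of $c_1x+c_2\langle a\rangle$ tend to $c_1$, so this column is square summable only if $c_1=c_2=0$. By (4) and dominated convergence,

$$\operatorname{pr}\{f_s(0)<f_s(a)\}\to1,\qquad\operatorname{pr}\{f_s(0)\le g_s(a)\}\to1\qquad(a\text{ proper}). \tag{7}$$

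The first limit says that a displacement of infinite norm is eventually detected. We need the following uniform version, in which the displacement has finite norm and is placed as late as any prescribed function of that norm requires.

**Proposition 2.** *Let $w$ be a finitely supported sequence, let $\eta>0$, and let $\kappa:\mathbb N\to\mathbb N$ be arbitrary. There exist integers $M$ and $s>\kappa(M)$, and a zero–one sequence $v$ supported on the groups $\kappa(M)\le j<s$, such that $\|v\|^2\le M$ and*

$$\operatorname{pr}\{f_s(w+\zeta)<f_s(v)\}\ge1-\eta.$$

The proof uses three lemmas. Independently of everything else, let $\theta_j$, $j\ge0$, be independent, with $\theta_j$ uniform on the coordinate vectors indexed by $G_j$. A *random set* will mean a random subset $S$ of a fixed finite set of group indices, independent of $(\omega,\zeta,\theta)$. Put $\theta(S)=\sum_{j\in S}\theta_j$.

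**Lemma 1.** *Let $H$ be a Borel function with values in $[0,1]$.*

*(a) For $a\in\ell^2$, we have $E[H(\omega+a)]\le e^{\|a\|^2}E[H(\omega)]^{1/2}$.*

*(b) If all elements of a random set $V$ are at least $j_0\ge4$, then $E[H(\omega+\theta(V))]\le2E[H(\omega)]^{1/2}$. The total variation distance between the laws of $\omega+\theta(V)$ and $\omega$ tends to zero as $j_0\to\infty$, uniformly in $V$.*

*Proof.* Replacing $\omega$ by $\omega+a$ translates the standard normal sequence $(\xi,\varepsilon)$ by $(a,-\langle a\rangle)$. The corresponding likelihood ratios satisfy $E[\phi_a\phi_{a'}]=\exp(2a\cdot a')$, so (a) follows from the Cauchy–Schwarz inequality.

In (b), the likelihood ratio $\phi$ is a mixture of the $\phi_a$. Two independent copies of $\theta_j$ coincide with probability $2^{-j}$ and are otherwise orthogonal. Hence

$$E[\phi^2]\le\prod_{j\ge j_0}\bigl(1+(e^2-1)2^{-j}\bigr)\le\exp(13\cdot2^{-j_0})\le4.$$

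Both claims follow from the Cauchy–Schwarz inequality, the second because $E|\phi-1|\le(E[\phi^2]-1)^{1/2}$. □

For random sets $S,S'$, define

$$F_s^S(c)=\operatorname{pr}\{f_s(\theta(S))\le c\mid\omega\},\qquad D_s(S,S')=E\Bigl[\sup_c|F_s^S(c)-F_s^{S'}(c)|\Bigr].$$

The conditional probability is a finite sum, so it is defined for every $\omega$. The function $D_s$ satisfies the triangle inequality.

**Lemma 2.** *Let $V$ be a random set independent of $(S,S')$. Suppose that its possible elements are at least $4$ and are distinct from those of $S$ and $S'$. Then*

$$D_s(S\cup V,S'\cup V)\le2D_s(S,S')^{1/2}.$$

*Proof.* The function $F_s^{S\cup V}$ at $\omega$ is the average of $F_s^S$ at $\omega+\theta(V)$, and likewise for $S'$. Apply Lemma 1(b) to $H=\sup_c|F_s^S(c)-F_s^{S'}(c)|$. □

A *pattern* is a random binary string of fixed, possibly zero, length whose distribution has rational probabilities. There are countably many patterns. In a concatenation of patterns, the factors are taken to be independent. *Placing* a pattern on indices $j_1<\cdots<j_N$ gives the random set of those $j_l$ whose bit is one.

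Given patterns $P,Q,R$ of total length $N$ and integers $j_1<\cdots<j_N<s$, let $S'$ be the placement of $PQR$. Let $S$ be the same set with the contribution of $Q$ deleted, and put

$$\Delta(P,Q,R;\,j_1,\ldots,j_N,s)=D_s(S,S').$$

There is an infinite set $L\subseteq\mathbb N$ such that, for all $P,Q,R$, this quantity has a limit $\Delta(P,Q,R)$ when all the integer arguments lie in $L$ and the smallest tends to infinity.

This is the construction of Brunel & Sucheston (1974). By the theorem of Ramsey (1930), a finite colouring of the subsets of a fixed finite size of an infinite set is constant on those contained in some infinite subset. Enumerate our countably many functions. Discretizing their values gives infinite sets $L_1\supseteq L_2\supseteq\cdots$ such that the first $r$ functions oscillate by at most $1/r$ on $L_r$. Take for $L$ an increasing sequence whose $r$th term lies in $L_r$.

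**Lemma 3.** *For every $\eta>0$ there is a pattern $P$ with the following property: for every pattern $Q$, there is a pattern $R$ such that $\Delta(P,Q,R)<\eta$.*

*Proof.* Otherwise, each $P$ has a pattern $Q(P)$ with $\Delta(P,Q(P),R)\ge\eta$ for all $R$. Let $\tilde Q$ denote the pattern that equals $Q$ or the zero string according as an independent fair sign is $+1$ or $-1$. Take an integer $p>4/\eta$, put $K=p^3$, and define successively

$$Q_i=Q(\tilde Q_1\cdots\tilde Q_{i-1}),\qquad i=1,\ldots,K.$$

Let $S$ be any placement of $\tilde Q_1\cdots\tilde Q_K$, with signs $\chi_1,\ldots,\chi_K$, and fix $\omega$ and $s$. Write $F=F_s^S$, and let $F_i^\pm$ be this distribution function conditioned on $\chi_i=\pm1$. Then

$$H_i(c):=\tfrac12\bigl(F_i^+(c)-F_i^-(c)\bigr)=E\bigl[\chi_i1\{f_s(\theta(S))\le c\}\mid\omega\bigr].$$

Bessel's inequality gives $\sum_iH_i(c)^2\le1$. Also, $|H_i(c)-H_i(c')|\le|F(c)-F(c')|$.

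Let $c_l=\min\{c:F(c)\ge l/p\}$ for $1\le l\le p$, and let $c_0=-\infty$. Comparing any $c$ with the last $c_l\le c$ shows that

$$\sup_c|H_i(c)|\le\frac1p+\Bigl(\sum_{l=1}^pH_i(c_l)^2\Bigr)^{1/2}.$$

The average of the right side over $i$ is at most $1/p+(p/K)^{1/2}=2/p$. Taking expectations and then the limit along $L$ gives

$$\frac1K\sum_{i=1}^K\Delta\bigl(\tilde Q_1\cdots\tilde Q_{i-1},\ Q_i,\ \tilde Q_{i+1}\cdots\tilde Q_K\bigr)\le\frac4p<\eta.$$

Every term of the sum is at least $\eta$, which is a contradiction. □

*Proof of Proposition 2.* Choose $\eta_i>0$ with $\sum_i2\eta_i^{1/2}\le\eta/3$, and let $P_i$ be the pattern given by Lemma 3 for $\eta_i$. Define recursively

$$T_k=1\,P_kR_1\cdots R_{k-2},$$

where the initial $1$ is a deterministic bit. Once $T_k$ is defined for $k\ge2$, choose $R_{k-1}$ so that $\Delta(P_{k-1},T_k,R_{k-1})<\eta_{k-1}$. Let $M_k$ be the length of $T_k$.

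In $L$, choose sets $I_k$ of size $M_k$ and integers $s_k$, in the order $I_1<s_1<I_2<s_2<\cdots$. Take $\min I_k\ge\kappa(M_k)$, and take it so large that $\Delta(P_k,T_{k+1},R_k;\,\cdot)<\eta_k$ for all arguments in $L$ that are at least $\min I_k$. Also take $\min I_1\ge4$ so large that the distance in Lemma 1(b) is at most $\eta/3$. Place the patterns $T_k$ independently on the sets $I_k$, obtaining random sets $S_k$.

For $i\le k-2$, the set $S_i$ contains a placement of $P_i$, the set $S_{i+1}$ is a placement of $T_{i+1}$, and $S_k$ contains a placement of $R_i$. Apply Lemma 2 with $V$ the remainder of $S_1\cup\cdots\cup S_i\cup S_k$. This gives

$$D_{s_k}\bigl(S_1\cup\cdots\cup S_i\cup S_k,\ S_1\cup\cdots\cup S_{i+1}\cup S_k\bigr)\le2\eta_i^{1/2}.$$

Summing over $i$, we obtain

$$D_{s_k}(S_1\cup S_k,\ S_1\cup\cdots\cup S_k)\le\eta/3. \tag{8}$$

The zero–one sequence $\Theta=\sum_k\theta(S_k)$ has infinitely many ones. Let $e$ be one of the finitely many values of $\theta(S_1)$, and put $a=e+w+\zeta$. Almost surely, $a\in\ell^2$ and $\Theta-a$ is proper. Conditionally on $(\zeta,\Theta)$, the first limit in (7) and Lemma 1(a) show that the probability of $f_s(a)\ge f_s(\Theta)$ tends to zero. By dominated convergence,

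$$\operatorname{pr}\{f_s(\Theta)\le Y_s\}\to0,\qquad\text{where }Y_s=\max_ef_s(e+w+\zeta).$$

Fix $k\ge3$ for which this probability is at most $\eta/3$ at $s=s_k$.

We have $f_s(\Theta)=f_s(\theta(S_1\cup\cdots\cup S_k))$, and $Y_s$ depends only on $(\omega,\zeta)$. Therefore (8) gives $\operatorname{pr}\{f_s(\theta(S_1)+\theta(S_k))\le Y_s\}\le2\eta/3$. In particular,

$$\operatorname{pr}\{f_s(\theta(S_1)+w+\zeta)<f_s(\theta(S_1)+\theta(S_k))\}\ge1-2\eta/3.$$

This is the event $\{f_s(w+\zeta)<f_s(\theta(S_k))\}$ evaluated at $\omega+\theta(S_1)$. By the choice of $I_1$, the unshifted event has probability at least $1-\eta$. Some value $v$ of $\theta(S_k)$ therefore satisfies the claim, with $M=M_k$. □

## 4 Inconsistency as $n\to\infty$

**Theorem 1.** *Let $C$ be an invariant criterion that is consistent on every admissible design with two covariates. Then there are an admissible design with three covariates and deterministic sample sizes $n_1<n_2<\cdots$ with the following property. For $\beta_*=(1,1,0)^{\mathrm T}$ and $\sigma_*=1$, almost surely,*

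$$C_{n_j}(X_{n_j}(\{3\}),y)<C_{n_j}(X_{n_j}(\{1,2\}),y)\qquad\text{for all large }j.$$

*In particular, no invariant criterion is consistent on all admissible designs with at most three covariates.*

By Proposition 1(a), criteria satisfying the hypothesis exist, so three cannot be replaced by two.

The idea is as follows. To avoid overfitting, a two-covariate model must lose to any one-covariate model that lies in its span and within a bounded distance of the true mean. By Proposition 2, such a model can be made to lose to a given incorrect one. The next lemma makes the first statement uniform. Its proof is the locking sequence argument of Blum & Blum (1975).

A *stem* is a pair $(u,s)$ such that $s\ge1$, $u_1=1$, $|u_i|\le i$ for all $i$, and $u$ vanishes on the groups $j\ge s$. A stem $(u',s')$ *extends* $(u,s)$ if $s'\ge s$ and the two sequences agree on the groups $j<s$.

**Lemma 4.** *For every $\delta>0$, every stem has an extension all of whose extensions $(u',s')$ satisfy*

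$$\operatorname{pr}\{f_{s'}(0)>g_{s'}(u')\}\le\delta.$$

*Proof.* Suppose that every extension of the given stem has a further extension violating the bound. Alternately append a group containing an entry $1$ and pass to a violating extension. The limit is a proper sequence $u$ with $\operatorname{pr}\{f_s(0)>g_s(u)\}>\delta$ for infinitely many $s$. This contradicts (7). □

*Proof of Theorem 1.* Let $(u,s_0)$ be a stem, let $w$ be a zero–one sequence vanishing on the groups $j\ge s_0$, and let $\eta>0$. We first find an extension $(u',s)$ such that

$$\operatorname{pr}\{f_s(w+\zeta)<g_s(u')\}\ge1-3\eta. \tag{9}$$

For each $M$, let $(u^M,s^M)$ be the extension given by Lemma 4 for $\delta_M=\eta^2e^{-2M-2}$. Choose $b_M>0$ so small that $\tau_M=b_Mu^M$ has norm at most one and the law of $(\omega+\tau_M,\zeta-\tau_M)$ is within $\eta$ of that of $(\omega,\zeta)$ in total variation. This is possible because only finitely many non-degenerate normal coordinates are translated. Choose $\kappa(M)\ge s^M$ with $2^{\kappa(M)}\ge1/b_M$.

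Proposition 2 now supplies $M$, $s$ and $v$. Put $u'=u^M+v/b_M$. By the choice of $\kappa$, the pair $(u',s)$ is a stem extending $(u^M,s^M)$. Moreover,

$$b_Mu'=\tau_M+v,\qquad\|b_Mu'\|^2\le M+1.$$

Evaluating the event of Proposition 2 at $(\omega+\tau_M,\zeta-\tau_M)$ gives

$$\operatorname{pr}\{f_s(w+\zeta)<f_s(b_Mu')\}\ge1-2\eta.$$

By (3), replacing $\omega$ by $\omega+b_Mu'$ does not change $g_s(u')$. Lemmas 4 and 1(a) therefore give

$$\operatorname{pr}\{f_s(b_Mu')>g_s(u')\}\le e^{M+1}\delta_M^{1/2}=\eta.$$

The last two bounds prove (9).

Now start from $u=(1,0,0,\ldots)$, $w=0$ and $s_0=1$. At step $j$, apply (9) with $\eta=2^{-j}$, and call the resulting index $s_j$. Then append the group $G_{s_j}$, setting $(u_i,w_i)=(1,0)$ at one of its indices, $(0,1)$ at another, and $(0,0)$ elsewhere.

In the limit, $u$ and $w$ are $O(i)$, and no non-trivial combination of them belongs to $\ell^2$. Later steps do not alter the groups below $s_j$, so

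$$\operatorname{pr}\{f_{s_j}(w+\zeta)\ge g_{s_j}(u)\}\le3\cdot2^{-j}. \tag{10}$$

Consider the design with columns

$$x-\langle u\rangle,\qquad\langle u\rangle,\qquad x+\langle w+\zeta\rangle.$$

Almost surely, its rows converge to $(1,0,1)$ and no non-trivial combination of its columns is square summable. Its start-up determinants are almost surely non-zero, since $u_1=1$ and the first three entries of the other two columns have a joint density. Thus the design is almost surely admissible.

For $\beta_*=(1,1,0)^{\mathrm T}$, the mean response is $x$. At sample size $n_j=n(s_j)$, the true model has score $g_{s_j}(u)$ by (3), and the model $\{3\}$ has score $f_{s_j}(w+\zeta)$. By (10), the Borel–Cantelli lemma and Fubini's theorem, almost every realization of $(\xi,\zeta)$ gives a fixed design with the stated property. □

## 5 Inconsistency as $\lambda_n/\sigma_*^2\to\infty$

By Proposition 1(d), no rate of divergence of $\lambda_n$ can be prescribed in advance in the last assertion of Theorem 1. For information consistency the position is different: the obstruction appears arbitrarily close to assumption (2).

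**Theorem 2.** *Let $h(n)\to\infty$, and let $C$ be an invariant criterion. There is an admissible design with two or three covariates, satisfying $\lambda_n\ge n/h(n)$ for all large $n$, on which $C$ is not information consistent.*

An admissible design with $\lambda_n\ge cn$ for some $c>0$ and all large $n$ satisfies (2). By Proposition 1(a), Theorem 2 is therefore false for bounded $h$.

*Proof.* Suppose that $C$ is information consistent on all such designs. We use new notation and a new random design.

*Construction.* Let $(W_k,V_k,U_k)$, $k\ge1$, list all integer triples $1\le W\le V\le U$, each infinitely often. Put $c_k=4^{-k}/U_k$. The rows come in stages, and stage $k$ consists of $m_k$ repetitions of the same three rows. A column $a$ is thus described by vectors $a_k\in\mathbb R^3$. Set

$$n_k=3(m_1+\cdots+m_k),\qquad\sigma_k^2=m_kc_k^2.$$

Choose the $m_k$ successively so large that $n_{k-1}+2\le n_k/2$, that $n_{k-1}/\sigma_k^2\to0$, and that

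$$h(n)\ge k/\min(c_k,c_{k+1})^2\qquad\text{for all }n\ge n_k.$$

Let $e_1,e_2,e_3$ be the standard basis. Take independent $\xi_k\sim N(0,4^{-k}I_3)$ and independent fair signs $\chi_k$, and define four columns by

$$x_k=e_3+\xi_k,\qquad u_k=\chi_kc_kU_ke_1,\qquad v_k=\chi_kc_kV_ke_1,\qquad w_k=\chi_kc_kW_ke_2.$$

We use the three designs

$$(x,\,u),\qquad(x-u,\ u,\ x+w),\qquad(x,\ x+v-w). \tag{11}$$

Almost surely, their start-up determinants are non-zero and $x_k\to e_3$. Their rows then approach periodic sequences, so they are bounded and have convergent empirical moments.

After fixed invertible column operations, the designs become $(x,u)$, $(x,u,w)$ and $(x,v-w)$. Within a stage, these columns are asymptotically orthogonal once normalized. Hence, for an absolute constant $c>0$ and all large $k$, the Gram matrix of one triple of rows in stage $k$ has smallest eigenvalue at least

$$c\,c_k^2U_k^2,\qquad c\,c_k^2W_k^2,\qquad c\,c_k^2V_k^2,$$

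respectively. It follows that $\lambda_{n_k}/\sigma_k^2$ is at least $cU_k^2$, $cW_k^2$ and $cV_k^2$, respectively. In particular $\lambda_n\to\infty$, since $\sigma_k\to\infty$.

For $n_k<n\le n_{k+1}$, stages $k$ and $k+1$ supply at least $n/6$ complete triples. Therefore, for large $k$,

$$\lambda_n\ge c\min(c_k,c_{k+1})^2\,n/6\ge n/h(n).$$

So the designs (11) almost surely belong to the class under consideration.

*Three comparisons.* At sample size $n_k$, let $y=x+\sigma_k\varepsilon$, and write $f(a)=C_{n_k}(x+a,y)$ and $g=C_{n_k}((x,u),y)$. Define

$$\alpha_k=\operatorname{pr}\{f(0)>g\},\qquad\alpha_k'=\operatorname{pr}\{g>f(w)\},\qquad\alpha_k''=\operatorname{pr}\{f(0)\ge f(v-w)\}.$$

Apply information consistency to the designs (11), using (3), (4) and dominated convergence. We find that $\alpha_k\to0$ along every subsequence on which $U_k\to\infty$. The same holds for $\alpha_k'$ with $W_k$, and for $\alpha_k''$ with $V_k$. Equivalently,

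$$\sup_{k:\,U_k\ge r}\alpha_k\to0,\qquad\sup_{k:\,W_k\ge r}\alpha_k'\to0,\qquad\sup_{k:\,V_k\ge r}\alpha_k''\to0\qquad(r\to\infty).$$

We can therefore choose $W$, then $V\ge W$, and then $U\ge V$, so that

$$\alpha_k'\le\tfrac1{20},\qquad\bigl(e^{W^2+1}\alpha_k''\bigr)^{1/2}\le\tfrac1{20},\qquad\bigl(e^{V^2+1}\alpha_k\bigr)^{1/2}\le\tfrac1{20} \tag{12}$$

whenever $(W_k,V_k,U_k)=(W,V,U)$. Consider large $k$ of this kind, and put $b=V/U$.

Condition on the signs. Replacing $(x,y)$ by $(x+a,y)$ is a translation of the underlying normal variables, of squared standardized length

$$N(a)=\sum_{i\le k}\bigl(4^i+m_i/\sigma_k^2\bigr)\|a_i\|^2.$$

It turns an event of probability $\alpha$ into one of probability at most $(e^{N(a)}\alpha)^{1/2}$. It also changes any probability by at most $N(a)^{1/2}/2$.

The vectors $u_i,v_i,w_i$ have norm at most $4^{-i}$, and $\sum_i4^{-i}=1/3$. Hence $N(w)\le W^2+1$ and $N(bu)\le V^2+1$ for large $k$. Translate the event defining $\alpha_k$ by $bu$, which leaves $g$ unchanged, and translate the event defining $\alpha_k''$ by $w$. Averaging over the signs and using Jensen's inequality and (12), we obtain

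$$\operatorname{pr}\{f(bu)\le g\le f(w)<f(v)\}\ge17/20.$$

In particular, $p:=\operatorname{pr}\{f(bu)<f(v)\}\ge17/20$.

*The contradiction.* The columns $bu$ and $v$ agree on stage $k$. On the first $n_k$ rows, write $bu=a+\tau$ and $v=a+\tau'$, where $a$ is supported on stage $k$ and $\tau,\tau'$ are supported on the earlier stages. Reversing the signs $\chi_1,\ldots,\chi_{k-1}$ shows that

$$p=\operatorname{pr}\{f(a-\tau)<f(a-\tau')\}.$$

Translation by $\tau+\tau'$ turns this event into $\{f(v)<f(bu)\}$, whose probability is at most $1-p$. Since $N(\tau+\tau')\le4/3+o(1)$, we get $p\le1-p+3/5$ for large $k$. Thus $p\le4/5$, which contradicts $p\ge17/20$. □

## 6 Discussion

Määttä *et al.* (2016) found that SNLS must give up either small-noise consistency or invariance to the scale of the responses. Other criteria avoid that choice, as Proposition 1(a) illustrates. The restriction that no criterion avoids comes from the other invariance they established, under linear transformations of the covariates.

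For fixed noise variance, positive definiteness in (2) can be replaced by any prescribed rate of divergence of $\lambda_n$, with a criterion tuned to that rate. By Theorem 1, it cannot be replaced by divergence alone. For information consistency, Theorem 2 shows that linear growth is the exact boundary among admissible designs. That theorem uses noise variances tending to infinity. For a criterion that is also invariant to the scale of the responses, this is equivalent to fixed noise and shrinking coefficients.

In both theorems the unfavourable design depends on the criterion, and the proofs use non-nested models. They make no claim about selection within a nested list.

Proposition 1 gives two ways to obtain information consistency on every design. One may treat the individual covariates as meaningful and require invariance only under changes of units, as in part (b). Alternatively, one may let a model's score depend on the covariates that it omits, as in part (c). A description length computed only from a model's column space and the responses does neither, and so cannot provide this guarantee.
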